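# Incentive-Compatible Selection for the Union of Progeny

Claude

*Autonomous unpublished manuscript*

## Abstract

A promoter who recruits several influential agents cares about how many distinct agents they reach, that is, about the union of their progeny. Zhao, Zhang and Zhao [2023] posed the problem of maximizing this union in a directed acyclic graph whose agents may hide out-edges in order to be recruited. Known mechanisms guarantee only a ratio of order $1/k$ when $k$ agents may be selected. For every $k$, we give a randomized polynomial-time mechanism that is incentive-compatible against edge hiding, selects at most $k$ agents, and reaches at least $1/40$ of the optimum in expectation on every directed acyclic graph. With $O(k\varepsilon^{-1}\log(1/\varepsilon))$ agents, a variant reaches a $1-\varepsilon$ fraction of the optimum for $k$ agents. For $k\ge3$ and small $\varepsilon$, we show that this number of agents is optimal up to the logarithmic factor.

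## 1 Introduction

Suppose a company hands free products to $k$ members of a referral network, hoping that the news will spread to their direct and indirect followers. The company learns the network by asking the members whom they follow. A member who admits to following a popular agent makes herself redundant, because recruiting that agent already reaches her whole audience. She may therefore conceal the link. A mechanism is incentive-compatible (IC) if concealment never raises her chance of being selected.

The set of agents who can reach a given agent is her *progeny*. Babichenko et al. [2020] studied the selection of one agent with large progeny in forests. Zhang et al. [2021] introduced the model used here, in which the network is a directed acyclic graph (DAG) and agents can hide edges but cannot add them. They obtained a ratio of $1/2$ for one agent. Zhao et al. [2023] improved this to $1/(1+\ln2)$ and obtained about $0.54$ for the *sum* of the progeny sizes of two agents. They left mechanisms for the *union* of progeny as an open direction.

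The union is the objective of influence maximization [Kempe et al., 2003] when every link transmits. Guarantees for the sum do not carry over to it, since the $k$ agents with the largest progeny may have almost the same followers. Selecting a single agent gives a ratio of order $1/k$, and we know of no better earlier guarantee.

We prove the following results for DAGs with edge hiding.

- For every $k$, there is a randomized polynomial-time IC mechanism that selects at most $k$ agents and achieves a ratio of $1/40$ for the union of progeny (Theorem 5).
- For every $k$ and $\varepsilon\in(0,1/2]$, there is a randomized polynomial-time IC mechanism that selects $O(k\varepsilon^{-1}\log(1/\varepsilon))$ agents and achieves a ratio of $1-\varepsilon$ against the best $k$ agents (Theorem 6).
- For $K\ge k\ge3$, no IC mechanism that selects at most $K$ agents has a ratio above $1-(k-2)/(4K)$ against the best $k$ agents, whatever its running time (Theorem 4). Thus the ratio in the first result cannot exceed $3/4+1/(2k)$, and for small $\varepsilon$ the second result needs $\Omega(k/\varepsilon)$ agents.

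We start from the greedy algorithm for maximum coverage. It can be made IC by also selecting everyone who could get picked by hiding edges, but on a path this selects about half of the network. Moreover, one hidden edge can change all later greedy choices, so each manipulator faces a different run of the algorithm.

Our main step is to show that these different runs obey strong joint constraints. We mark a sparse random sample of the network and replace each greedy choice by an agent at whom the paths from its newly covered marks come together. The resulting rule can be made IC while selecting at most two agents per covered mark, however long or wide the network is.

### 1.1 Other Related Work

Selection from among the voters was first studied for in-degrees [Alon et al., 2011; Holzman and Moulin, 2013]. Fischer and Klimm [2014] found the optimal ratio for one agent, and Bjelde et al. [2017] treated several agents. For the sum of in-degrees, the ratio tends to $1$ as $k$ grows [Alon et al., 2011], in contrast with Theorem 4. Olckers and Walsh [2022] survey the area.

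Other incentive problems in influence maximization include eliciting influence probabilities with payments [Mohite and Narahari, 2011] and allocating seeds among strategic advertisers [Borodin et al., 2012]. In our problem the network members are the strategic agents, and there are no payments.

Two ingredients of our mechanism have direct predecessors. Favoring the last of the agents who could pretend to be the best comes from the influential sets of Zhang et al. [2021] and Zhao et al. [2023]. Selecting an agent where paths from random starting points meet is the idea of the Two Path mechanism of Babichenko et al. [2018]. That paper also normalizes an agent's probability by a quantity that ignores her own edges, as we do. In addition, we use the standard greedy analysis [Nemhauser et al., 1978], a leave-one-out argument of the kind familiar from learning theory [Haussler et al., 1994], and dependent rounding [Srinivasan, 2001].

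## 2 Preliminaries

A network is a DAG $G=(N,E)$ with $N=\{1,\dots,n\}$. An edge $(i,j)$ means that $i$ follows $j$. A path contains its endpoints and may have length zero. The *progeny* $P_G(i)$ is the set of agents with a path to $i$, and $P_G(S)=\bigcup_{i\in S}P_G(i)$. Unless another graph is named, paths and progeny refer to $G$. Two agents are *comparable* if one is in the progeny of the other.

We write $H\le_i G$ if $H$ is obtained from $G$ by deleting some, possibly none, of the out-edges of $i$.

**Definition 1.** A *$K$-selection mechanism* maps each DAG $G$ to a random set $S$ of at most $K$ agents. We write $x_i(G)=\Pr[i\in S]$.

**Definition 2.** A mechanism is *incentive-compatible* (IC) if $x_i(G)\ge x_i(G')$ whenever $G'\le_i G$.

**Definition 3.** Let $\mathrm{OPT}_k(G)=\max_{|S|\le k}|P(S)|$. A mechanism is *$\alpha$-optimal against $k$ agents* if $\mathbb E|P(S)|\ge\alpha\,\mathrm{OPT}_k(G)$ for every DAG $G$.

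The first two definitions are those of Zhao et al. [2023]. Only the objective has changed.

**Observation 1.** *Let $H\le_i G$ and $j\in N$. Every path of $G$ that avoids $i$ is a path of $H$. Moreover:*

*(a) if $i\notin P_G(j)$ or $i=j$, then $G$ and $H$ have the same paths ending at $j$;*

*(b) if $i\in P_H(j)$, then $P_H(j)=P_G(j)$.*

For (b), a path to $j$ through $i$ survives as far as $i$, and it can be continued from there to $j$ in $H$.

Fix an integer $h\ge1$. The *run* on a graph $H$ consists of $h$ greedy steps, starting from $C_0(H)=\emptyset$. At step $t$, the *pick* is the agent $j$ with the lexicographically largest key
$$\kappa_H(j)=\bigl(|P_H(j)\setminus C_{t-1}(H)|,\ j\bigr).$$
The *block* of this step is $B_t(H)=P_H(j)\setminus C_{t-1}(H)$, which may be empty. The *covered set* becomes $C_t(H)=C_{t-1}(H)\cup B_t(H)$. Whenever an agent is covered, so is her whole progeny in $H$. Two runs *agree* at a step if they have the same pick and the same block. We write $V=|C_h(G)|$.

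**Observation 2.** *Suppose the runs on $H$ and $H'$ agree before step $t$, and their picks at step $t$ are $j$ and $j'$. If $P_H(j)\subseteq P_{H'}(j)$ and $P_{H'}(j')\subseteq P_H(j')$, then they agree at step $t$.*

*Proof.* We have $\kappa_H(j)\le\kappa_{H'}(j)\le\kappa_{H'}(j')\le\kappa_H(j')\le\kappa_H(j)$. Hence $j=j'$, and the two inclusions show that the blocks are equal. ∎

## 3 Select without a Fixed Budget

In this section we construct an IC rule whose output may have any size, and we bound both its size and its coverage. The budget is imposed in Section 4.

### 3.1 Structure of the Manipulations

A claim records what an agent can obtain in the run by some report of her edges.

**Definition 4.** A *claim* in $G$ is a pair $a=(i_a,H_a)$ such that $H_a\le_{i_a}G$ and the run on $H_a$ covers $i_a$. We call $i_a$ the *claimant*. Let $t_a$ be the step that covers her, and let $B_a=B_{t_a}(H_a)$.

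The *picks of $a$* are the picks of this run at steps $1,\dots,t_a$. The one at step $t_a$ is *final*, and the others are *early*. The *territory* $D_a$ is the set of $u\in B_a$ such that every path in $H_a$ from $u$ to the final pick contains $i_a$.

Note that $D_a\subseteq P(i_a)$. By Observation 1(b), the final pick has the same progeny in $H_a$ as in $G$.

**Observation 3.** *Every path in $G$ from an agent $u\in D_a$ to a pick of $a$ contains $i_a$.*

*Proof.* A path avoiding $i_a$ would also be a path of $H_a$. For an early pick, it would cover $u$ before step $t_a$. For the final pick, it would contradict the definition of $D_a$. ∎

**Observation 4.** *Every territory is contained in $C_h(G)$.*

*Proof.* Suppose $i_a\notin C_h(G)$. Then every pick of the run on $G$ has the same progeny in $H_a$. By Observation 2, the runs on $G$ and $H_a$ agree at all steps, so $i_a$ is never covered in $H_a$. This is a contradiction. Hence $D_a\subseteq P(i_a)\subseteq C_h(G)$. ∎

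We now compare claims that may come from different runs.

**Lemma 1.** *If $D_a\cap D_b\ne\emptyset$, then $i_a$ and $i_b$ are comparable.*

*Proof.* Let $u\in D_a\cap D_b$, and suppose the claimants are incomparable. If a pick $j$ of $a$ had $i_b\in P(j)$, there would be a path from $u$ through $i_b$ to $j$. By Observation 3 it would contain $i_a$, making the claimants comparable.

So no pick $j$ of $a$ has $i_b$ in her progeny, and therefore $P_{H_a}(j)\subseteq P(j)=P_{H_b}(j)$. The same holds with $a$ and $b$ exchanged. By Observation 2, the two runs agree through step $\min\{t_a,t_b\}$, say $t_a$. The final pick of $a$ is then a pick of $b$ with $i_a$ in her progeny, a contradiction. ∎

We say that an agent $i$ *bypasses* a claim $a$ if $i_a\in P(i)\setminus\{i\}$ and some $u\in D_a$ has a path to $i$ that avoids $i_a$.

**Lemma 2.** *If $i$ bypasses $a$, then no pick of $a$ has $i$ in her progeny.*

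*Proof.* By acyclicity, a path starting at $i$ avoids $i_a$. A path from $i$ to a pick of $a$ could therefore be appended to the bypassing path, contradicting Observation 3. ∎

A claim $a$ is *shielded* if $i_a\in P_G(j)$ for some early pick $j$ of $a$. In this case, hiding edges has protected the claimant from a pick that would otherwise have covered her. All other claims are *plain*. Each type has its own nesting property.

**Lemma 3.** *If $a$ and $b$ are plain and $D_a\cap D_b\neq\emptyset$, then $D_b\subseteq B_a$ or $D_a\subseteq B_b$.*

*Proof.* Let $u\in D_a\cap D_b$. By plainness and Observation 3, no early pick of either claim has $u$ in her progeny. So no early pick has $i_a$ or $i_b$ in her progeny.

Assume $t=t_a\le t_b$. By Observation 2, the runs agree before step $t$. Let $C$ be their common covered set at that point, and let $j$ and $j'$ be the picks of $a$ and $b$ at step $t$. There are three cases.

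1. If $i_b\in P(j)$, then $D_b\subseteq P(i_b)\setminus C\subseteq P(j)\setminus C=B_a$.
2. If $i_a\in P(j')$, then $j'$ is not an early pick, so $t_b=t$. As in the first case, $D_a\subseteq B_b$.
3. If neither holds, Observation 2 gives $j=j'$. This is impossible, since $i_a\in P(j)$. ∎

**Lemma 4.** *Suppose $b$ is shielded, $D_a\cap D_b\ne\emptyset$, and $i_a\in P(i_b)\setminus\{i_b\}$. Then $i_a\in D_b$, and every path from $D_a$ to $i_b$ contains $i_a$.*

*Proof.* Let $u\in D_a\cap D_b$. A path from $u$ to $i_a$ avoids $i_b$ by acyclicity. Observation 3, applied to $b$, therefore gives:
$$\text{every path in $G$ from $i_a$ to a pick of $b$ contains $i_b$.}\tag{1}$$

A path from $u$ through $i_a$ to $i_b$ is also a path of $H_b$. So in the run on $H_b$, agent $i_a$ is covered no later than $i_b$ and no earlier than $u$. Hence $i_a\in B_b$, and (1) gives $i_a\in D_b$.

For the second assertion, suppose that $i_b$ bypasses $a$. Since $b$ is shielded, its pick at some step $r<t_b$ has $i_b$ in her progeny in $G$. We show by induction that the two runs agree through step $\min\{r,t_a\}$. Let $j$ and $j'$ be the picks of $a$ and $b$ at such a step.

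- By Lemma 2, $i_b\notin P(j)$. Hence $P_{H_a}(j)\subseteq P(j)=P_{H_b}(j)$.
- The step precedes $t_b$, so every path to $j'$ in $H_b$ avoids $i_b$. By (1) it also avoids $i_a$, so it is a path of $H_a$. Hence $P_{H_b}(j')\subseteq P_{H_a}(j')$.

Observation 2 completes the induction. The common pick at step $\min\{r,t_a\}$ has $i_b$ or $i_a$ in her progeny. By (1), she has $i_b$ in her progeny in either case. She is a pick of $a$, which contradicts Lemma 2. ∎

### 3.2 Selecting the Last Junctions

Fix an integer $R\ge1$ and give each agent $R$ *tickets*. Let $T$ be a set of *marked* tickets, chosen independently of the edges. For $X\subseteq N$, let $T(X)$ be the set of marked tickets whose owners lie in $X$. Having several tickets per agent lets us treat very small blocks in the same way as large ones.

**Definition 5.** An agent $i$ is a *junction* of a nonempty set $M$ of tickets if all owners of $M$ lie in $P(i)$, and no agent other than $i$ lies on all paths from these owners to $i$.

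**Definition 6.** For $M\subseteq T$ with $|M|\ge2$, the *$M$-influential set* $I_M(G,T)$ consists of the junctions of $M$ who have a claim $a$ with $T(B_a)=T(D_a)=M$.

By Lemma 1, the members of $I_M(G,T)$ are pairwise comparable. If the set is nonempty, it therefore has a unique *last* agent, who lies in the progeny of all the others.

> **Last Junction Rule (LJ)**
>
> 1. Given $G$ and $T$, find all nonempty sets $I_M(G,T)$.
> 2. Select the last agent of each. Call the selected agents *winners*, and denote their set by $W(G,T)$.

**Example 1.** Take the path $1\to2\to\dots\to10$ with $h=R=1$, and mark the tickets of agents $2,4,7,9$. On a path, the only junction of a set of tickets is its largest owner, so only $4$, $7$ and $9$ can win.

The truthful run covers everyone, and $I_{\{2,4,7,9\}}=\{9\}$. If agent $7$ hides her edge, she becomes the pick, so $I_{\{2,4,7\}}=\{7\}$. Agent $4$ is not covered if she hides her edge, and her truthful territory misses two marks of the block. Thus $W=\{7,9\}$. Agents $6$ and $8$ can also become the pick by hiding, but they are not junctions and gain nothing.

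The rule can be evaluated in polynomial time. Given a claim $a$, delete all out-edges of $i_a$ from $H_a$ except the first edge of one path from her to the final pick. Keep no edge if she is that pick. By Observation 1, every pick of $a$ keeps the progeny she had in $H_a$. By Observation 2, the run is unchanged through step $t_a$. Paths avoiding $i_a$ are unchanged, so the territory is unchanged too. It thus suffices to examine the $n+|E|$ reports in which one agent keeps at most one edge. Each yields at most one claim and one set $M$.

**Theorem 1.** *For every fixed $T$, LJ is IC. That is, if $G'\le_iG$ and $i\in W(G',T)$, then $i\in W(G,T)$.*

*Proof.* Let $i$ be the last agent of $I_M(G',T)$. Her claim in $G'$ is also a claim in $G$, with the same block and territory. Paths ending at $i$ are the same in both graphs. Hence $i\in I_M(G,T)$.

Suppose she is not its last agent. Then some $c\in P(i)\setminus\{i\}$ belongs to $I_M(G,T)$ through a claim $a$. Since $i$ is a junction of $M$, some owner of $M$ has a path to $i$ that avoids $c$. That owner lies in $D_a$, so $i$ bypasses $a$.

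Delete from $H_a$ the edges that $i$ hides in $G'$, and call the result $H'$. Then $H'\le_cG'$. By Lemma 2, the paths ending at any pick of $a$ are the same in $H_a$ and $H'$. By Observation 2, the two runs agree through step $t_a$. So $(c,H')$ is a claim in $G'$ with block $B_a$ and territory $D_a$.

Agent $c$ is still a junction of $M$ in $G'$, because $i\notin P(c)$. Thus $c\in I_M(G',T)$ and $c\in P_{G'}(i)\setminus\{i\}$. This contradicts the choice of $i$. ∎

The next bound holds for every marking and has no dependence on the size of the network.

**Theorem 2.** *For every $G$ and $T$, we have $|W(G,T)|\le2\,|T(C_h(G))|$.*

*Proof.* Let $m=|T(C_h(G))|$. For each winner, choose one set $M_a$ for which she is the last agent, together with a claim $a$ witnessing her membership in $I_{M_a}(G,T)$. Distinct winners receive distinct sets. By Observation 4, all these sets lie in $T(C_h(G))$. We count the two types of claims separately.

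*Plain claims.* Since $M_a=T(D_a)=T(B_a)$, Lemma 3 shows that any two of their sets are disjoint or nested. Such a family of distinct sets of size at least two, on $m$ points, has at most $m$ members.

*Shielded claims.* We prove a more general statement, in which a ticket is any object with an owner.

> Let $\mathcal A$ be a family of shielded claims with distinct claimants. Suppose each $a\in\mathcal A$ has a finite set $M_a$ of at least two tickets, all with owners in $D_a$, such that $i_a$ is a junction of $M_a$. Then $|\mathcal A|\le|\bigcup_{a\in\mathcal A}M_a|$.

We use induction on $|\mathcal A|$. The empty family is trivial. Otherwise, choose $a\in\mathcal A$ such that $P(i_a)$ contains no other claimant, and create a new ticket $*$ owned by $i_a$.

Consider any $b\ne a$ with $M_b\cap M_a\ne\emptyset$. Lemma 1 and the choice of $a$ give $i_a\in P(i_b)\setminus\{i_b\}$. By Lemma 4, $i_a\in D_b$, and all paths from owners of $M_a$ to $i_b$ contain $i_a$. Since $i_b$ is a junction of $M_b$, it follows that $M_b\not\subseteq M_a$. Replace $M_b$ by
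$$M_b'=(M_b\setminus M_a)\cup\{*\}.$$
This set has at least two tickets, and their owners lie in $D_b$.

Agent $i_b$ is a junction of $M_b'$. Indeed, suppose that $c\ne i_b$ lies on all paths from owners of $M_b'$ to $i_b$. A path from an owner of $M_b\cap M_a$ to $i_b$ passes through $i_a$, the owner of $*$, so it also contains $c$. Then $i_b$ would not be a junction of $M_b$.

After making all these replacements, remove $a$ from the family. The hypotheses still hold. The union has lost at least two tickets and gained at most one, so the statement follows by induction.

There are thus at most $m$ winners of each type. ∎

It remains to show that the winners reach most of what the run covers.

**Observation 5.** *If $B$ is a block of the run on $G$ and $M=T(B)$ has at least two tickets, then $I_M(G,T)\neq\emptyset$.*

*Proof.* Let $j$ be the pick of the block. Let $X$ be the set of agents who lie on all paths from owners of $M$ to $j$. This set contains $j$ and lies on one path. Let $i$ be its first agent along that path.

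Agent $i$ is a junction of $M$, since any other agent on all paths from the owners to $i$ would be an earlier member of $X$. Also $i\in B$, since she is in $P(j)$ and the owners in her progeny were not covered earlier. So $(i,G)$ is a claim with block $B$ whose territory contains all owners of $M$. ∎

Let $W^*(G,T)$ consist of the last agents of these sets, one for each block with at least two marked tickets. Then $W^*(G,T)\subseteq W(G,T)$ and $|W^*(G,T)|\le h$.

A winner depends on the marks, so she might conceivably reach all the marks of a block and little else. Lemma 1 rules this out on average.

**Theorem 3.** *Let $q\ge100$, and mark each ticket independently with probability $1/q$. Then*
$$\mathbb E\,|P(W^*(G,T))|\ \ge\ V-1.3\,hq/R .$$

*Proof.* Fix a block $B$ of the run on $G$, and condition on the marks outside $B$. For a set $A$ of tickets owned in $B$, let $\pi(A)=\Pr[T(B)=A]$. For $|A|\ge2$, let $v(A)$ be the last agent of $I_A(G,T)$ when $T(B)=A$.

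Agent $v(A)$ has a claim whose territory contains all owners of $A$. Claims and territories do not depend on the marks. Hence, by Lemma 1, $v(A)$ and $v(A')$ are comparable whenever $A\cap A'\ne\emptyset$.

For $|A|\ge3$, call a ticket $\tau\in A$ *good for $A$* if its owner lies in $P(v(A\setminus\{\tau\}))$. Take distinct $\tau,\tau'\in A$. The sets $A\setminus\{\tau\}$ and $A\setminus\{\tau'\}$ intersect, so one of their two agents has the other in her progeny. That agent reaches all owners of $A$, so one of $\tau,\tau'$ is good. Therefore at least $|A|-1$ tickets are good for $A$.

If $\tau$ is good for $A$, then its owner lies in $P(W^*)$ whenever $T(B)\in\{A,A\setminus\{\tau\}\}$. This event has probability $q\,\pi(A)$. For fixed $\tau$, these events are disjoint for different sets $A\ni\tau$. Put $Z=|T(B)|$ and $\lambda=\mathbb EZ=R|B|/q$. Summing over the tickets of $B$ gives
$$R\cdot\mathbb E\,|B\cap P(W^*)|\ \ge\ q\sum_{|A|\ge3}(|A|-1)\,\pi(A)\ \ge\ q\bigl(\lambda-1-\Pr[Z=2]\bigr).$$
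Since $Z$ is binomial,
$$\Pr[Z=2]\le\frac{\lambda^2e^{-\lambda}}{2(1-1/q)^2}\le\frac{2e^{-2}}{0.99^2}<0.3 .$$
Thus $\mathbb E|B\cap P(W^*)|\ge|B|-1.3\,q/R$. Summing over the $h$ disjoint blocks proves the theorem. ∎

## 4 Select within a Budget

### 4.1 Limitation of IC Mechanisms

Theorems 2 and 3 trade the number of winners against the loss in coverage. We first show that such a trade-off is unavoidable. Agents who are already covered must still receive part of the budget, because they could otherwise gain by detaching themselves.

**Theorem 4.** *Let $K\ge k\ge3$. If an IC $K$-selection mechanism is $\alpha$-optimal against $k$ agents, then $\alpha\le1-\frac{k-2}{4K}$.*

*Proof.* Take $2K$ disjoint stars, each with a hub and $s-1$ followers of that hub, and one further agent $o$. For a set $F$ of hubs, let $G_F$ be the graph in which exactly the hubs outside $F$ follow $o$. Let $\beta_f$ be the average of $x_i(G_F)$ over all pairs $(F,i)$ with $|F|=f$ and $i\in F$.

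For a hub $i\notin F$, IC gives $x_i(G_F)\ge x_i(G_{F\cup\{i\}})$. Averaging the constraint $\sum_ix_i(G_F)\le K$ over all $F$ of size $k-1$ yields
$$(k-1)\beta_{k-1}+(2K-k+1)\beta_k\le K .$$
So $\beta_f\le1/2$ for some $f\in\{k-1,k\}$, and some $F$ of size $f$ has $\sum_{i\in F}x_i(G_F)\le f/2$.

On $G_F$, the expected coverage is at most $(2K-f)s+1+fs/2+K$, where the last term accounts for selected leaves. Selecting $o$ and $k-1$ hubs of $F$ covers at least $(2K-f+k-1)s$ agents. Letting $s\to\infty$, we obtain
$$\alpha\le\max\Bigl\{1-\frac{k-1}{4K},\ 1-\frac{k-2}{4K-2}\Bigr\}\le1-\frac{k-2}{4K}.\qquad∎$$

### 4.2 Averaging over Markings

Two issues prevent us from using LJ directly. The number of winners is random, and the right marking probability depends on the optimum, which agents can influence. For the first, we partition the tickets into colors and average over the colors. For the second, we give each agent a range of marking probabilities that her own edges cannot change.

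Let $L$ be the value of the linear relaxation of the coverage problem:
$$L=\max\Bigl\{\sum_{u\in N}\min\Bigl\{1,\sum_{j:\,u\in P(j)}w_j\Bigr\}\ :\ w\ge0,\ \sum_jw_j\le h\Bigr\}.$$
Define $L_i$ in the same way, but with the term of every $u\in P(i)$ replaced by $1$. These values can be computed by linear programming.

**Lemma 5.** *Suppose $n>h$.*

*(a) The value $L_i$ does not change when $i$ hides edges, and $L\le L_i\le(1+1/h)L$.*

*(b) We have $h\le\mathrm{OPT}_h(G)\le L$ and $(1-1/e)L\le V\le L$.*

*(c) For every $k\ge 1$, we have $V\ge(1-e^{-h/k})\,\mathrm{OPT}_k(G)$.*

*Proof.* (a) The set $P(i)$ does not depend on the out-edges of $i$, and no path from an agent outside $P(i)$ uses them. Clearly $L\le L_i$. Take an optimal $w$ for $L_i$, add $1$ to $w_i$, and multiply the vector by $h/(h+1)$. The result is feasible for $L$ and has value at least $hL_i/(h+1)$.

(b) Any $h$ agents cover themselves, and indicator vectors of sets of at most $h$ agents are feasible for $L$. This gives everything except the lower bound on $V$. For an optimal $w$ and any step $t$ of the run on $G$,
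$$L\le|C_{t-1}|+\sum_jw_j|P(j)\setminus C_{t-1}|\le|C_{t-1}|+h|B_t| .$$
Hence $L-|C_t|\le(1-1/h)(L-|C_{t-1}|)$, and so $L-V\le L/e$.

(c) In the same way, $\mathrm{OPT}_k(G)\le|C_{t-1}|+k|B_t|$ at each step. ∎

The following procedure assigns each agent a *share*, which will become her selection probability. Its parameters are integers $h\ge21$ and $R\ge1$ and a rational $\theta>0$. It is used only when $n>h$.

> **Junction Shares**
>
> 1. For each integer $1\le q\le40n$, give every ticket an independent uniform color in $\{1,\dots,q\}$. Let $T_{q,\ell}$ be the set of tickets of color $\ell$ in this coloring.
> 2. For each agent $i$, put $Q_i=\lceil20L_i\rceil$. Let $n_i$ be the number of pairs $(q,\ell)$ with $Q_i<q\le2Q_i$, $1\le\ell\le q$ and $i\in W(G,T_{q,\ell})$.
> 3. Give agent $i$ the share $\sigma_i=\min\{1,\ \theta n_i/Q_i^2\}$.

Since $L_i\le n$, Step 1 provides every coloring used in Step 2.

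For the analysis, draw a pair $(q,\ell)$ uniformly from the set of integer pairs
$$\Pi=\{(q,\ell):21L<q\le40L,\ 1\le\ell\le q\},$$
and put $S^*=W^*(G,T_{q,\ell})$. Let $y_i$ be the probability that $i\in S^*$, conditional on the colorings.

**Lemma 6.** *For every outcome of the colorings:*

*(a) hiding her own edges never increases an agent's share;*

*(b) $\sum_i\sigma_i\le0.11\,\theta R$;*

*(c) $\sigma_i\ge\min\{1,\,1.3\,\theta y_i\}$ for every $i$.*

*Moreover, in expectation over the colorings and the pair,*

*(d) $\mathbb E|P(S^*)|\ge V-41.6\,hL/R$.*

*Proof.* Part (a) follows from Lemma 5(a) and Theorem 1. Since $L\ge h\ge21$, Lemma 5 also gives
$$20L\le Q_i\le20L+\tfrac{20}{21}L+1\le21L.\tag{2}$$

(b) Let $Q=\min_iQ_i$. By (2), every $q$ used in Step 2 lies in $(Q,2.1Q]$, which contains at most $1.1Q$ integers. For each $q$, the color classes partition the tickets. Theorem 2 therefore gives
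$$\sum_{\ell=1}^q|W(G,T_{q,\ell})|\le2RV\le2RL\le RQ/10 .$$
So $\sum_in_i\le0.11RQ^2$, and (b) follows.

(c) Comparing sums with integrals and using $L\ge21$, we get
$$|\Pi|=\sum_{21L<q\le40L}q\ \ge\ \frac{(40L-1)^2-(21L)^2}{2}\ \ge\ 577L^2,$$
$$\sum_{21L<q\le40L}q^2\ \le\ \frac{(40L+1)^3-(21L)^3}{3}\ \le\ 18400L^3 .$$
By (2), every pair in $\Pi$ lies in the range of every agent. Since $W^*\subseteq W$, we have $n_i\ge y_i|\Pi|$. Hence $n_i/Q_i^2\ge\frac{577}{441}y_i\ge1.3\,y_i$.

(d) The mean of $q$ over $\Pi$ is at most $18400L/577<32L$. For a fixed pair in $\Pi$, the set $T_{q,\ell}$ contains each ticket independently with probability $1/q$, and $q>441$. Theorem 3 now gives $\mathbb E|P(S^*)|\ge V-1.3\cdot32\,hL/R$. ∎

To turn shares into a set, we use a known rounding theorem.

**Lemma 7** (Srinivasan [2001]; Gandhi et al. [2006]). *Given a rational vector $\sigma\in[0,1]^N$, one can sample in polynomial time a set $S$ such that $|S|\le\lceil\sum_i\sigma_i\rceil$ always holds, $\Pr[i\in S]=\sigma_i$ for every $i$, and $\Pr[S\cap X=\emptyset]\le\prod_{i\in X}(1-\sigma_i)$ for every $X\subseteq N$.*

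As usual, coin flips with rational probabilities count as elementary steps.

For small $k$ we use the Geometric Mechanism of Zhang et al. [2021, Theorems 1 and 2]. It is an IC $1$-selection mechanism on DAGs whose expected progeny size is at least $\frac12\max_i|P(i)|$, and it can be evaluated in polynomial time.

> **Averaged Last Junction Mechanism (ALJ)**
>
> 1. If $n\le k$, select everyone. Otherwise, if $k\le20$, apply the Geometric Mechanism.
> 2. In the remaining case, compute the Junction Shares with $h=k$, $R=130k$ and $\theta=1/15$. Select a set by applying Lemma 7 to these shares.

**Theorem 5.** *For every $k\ge1$, ALJ is a polynomial-time IC $k$-selection mechanism on DAGs, and it is $1/40$-optimal against $k$ agents.*

*Proof.* Which case applies depends only on $n$ and $k$. The case $n\le k$ is trivial. For $k\le20$, we have $\mathrm{OPT}_k(G)\le k\max_i|P(i)|$, so the ratio is at least $1/(2k)\ge1/40$. Now let $n>k\ge21$.

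*Budget and running time.* Lemma 6(b) gives $\sum_i\sigma_i\le14.3k/15<k$, so at most $k$ agents are selected. The mechanism solves $n$ linear programs and evaluates LJ on $O(n^2)$ markings of $O(n^2)$ tickets.

*Incentive compatibility.* We have $x_i(G)=\mathbb E\sigma_i$, and the distribution of the colorings does not depend on the edges. Lemma 6(a) therefore gives IC.

*Approximation ratio.* Condition on the colorings. For an agent $u$, let $z_u=\Pr[u\in P(S^*)]$. Then $z_u\le\sum_{i:\,u\in P(i)}y_i$. By Lemma 6(c), $1-\sigma_i\le e^{-1.3\theta y_i}$. Lemma 7 and concavity on $[0,1]$ give
$$\Pr[u\in P(S)]\ \ge\ 1-e^{-1.3\theta z_u}\ \ge\ (1-e^{-1.3\theta})\,z_u\ \ge\ 0.082\,z_u .$$
Sum over $u$ and average over the colorings. By Lemma 6(d) and Lemma 5(b),
$$\mathbb E|P(S)|\ \ge\ 0.082\,(V-0.32L)\ \ge\ 0.082\cdot0.312\,L\ >\ \frac L{40}\ \ge\ \frac{\mathrm{OPT}_k(G)}{40}.\qquad∎$$

### 4.3 Using a Larger Budget

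With more agents, the same shares recover almost all of the optimum.

**Theorem 6.** *For every $k\ge1$ and $\varepsilon\in(0,1/2]$, there is an IC $K$-selection mechanism on DAGs with $K=O(k\varepsilon^{-1}\log(1/\varepsilon))$ that is $(1-\varepsilon)$-optimal against $k$ agents. Its running time is polynomial in $n$ and $1/\varepsilon$.*

*Proof.* Put $h=\max\{21,\lceil k\ln(2/\varepsilon)\rceil\}$, $R=\lceil132h/\varepsilon\rceil$ and $\theta=1$. If $n\le h$, select everyone. Otherwise compute the Junction Shares, and compute the numbers $y_i$ by enumerating $\Pi$. Lemma 6(c) gives $\sigma_i\ge y_i$.

Let $\sigma_i'=(\sigma_i-y_i)/(1-y_i)$ if $y_i<1$, and let $\sigma_i'=0$ otherwise. Then $0\le\sigma_i'\le\sigma_i$. Given the colorings, draw $S^*$, and independently draw $S'$ by applying Lemma 7 to $\sigma'$. Select $S=S^*\cup S'$.

Given the colorings, agent $i$ is selected with probability $y_i+(1-y_i)\sigma_i'=\sigma_i$. The mechanism is therefore IC by Lemma 6(a). By Lemma 6(b), it always selects at most $h+\lceil0.11R\rceil=O(k\varepsilon^{-1}\log(1/\varepsilon))$ agents.

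Finally, Lemma 5(b) gives $41.6L\le66V$. By Lemma 6(d) and Lemma 5(c),
$$\mathbb E|P(S)|\ \ge\ \mathbb E|P(S^*)|\ \ge\ \Bigl(1-\frac{66h}{R}\Bigr)V\ \ge\ \Bigl(1-\frac\varepsilon2\Bigr)^2\mathrm{OPT}_k(G)\ \ge\ (1-\varepsilon)\,\mathrm{OPT}_k(G).\qquad∎$$

**Corollary 1.** *Let $k\ge3$ and $0<\varepsilon<1/12$. The least $K$ for which some IC $K$-selection mechanism on DAGs is $(1-\varepsilon)$-optimal against $k$ agents is at least $(k-2)/(4\varepsilon)$ and at most $O(k\varepsilon^{-1}\log(1/\varepsilon))$.*

*Proof.* The upper bound is Theorem 6. A mechanism with $K<k$ is also a $k$-selection mechanism, so Theorem 4 would give $\varepsilon\ge(k-2)/(4k)\ge1/12$. Hence $K\ge k$, and Theorem 4 gives the lower bound. ∎

## 5 Discussion

On DAGs with edge hiding, incentive compatibility costs only a constant factor for the union of progeny, independently of the budget and the size of the network. For any fixed accuracy, this cost can instead be paid as a constant factor in the number of selected agents. Both results rest on Theorem 2, which bounds the number of successful manipulators across all the greedy runs that they can cause.

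One open question is the best constant. We have not optimized $1/40$, while Theorem 4 gives an upper bound of $3/4$ as $k$ grows. The logarithmic gap in Corollary 1 comes from running the greedy algorithm for about $k\ln(1/\varepsilon)$ steps, and we do not know whether it is necessary. We also do not know whether a deterministic IC mechanism can achieve a ratio independent of $k$.

Other questions concern the model. Our proofs do not cover agents who add edges, since the comparison of runs uses the fact that a manipulation can only shrink progeny. They do not cover cycles, where Lemma 2 can fail and an influential set need not have a unique last agent. Nor do they cover links that transmit with probability below one, where reaching an agent no longer means reaching all her followers. Whether a constant ratio for every $k$ survives in these settings is left open here.
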